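# Exact Phase I Solutions with Restricted Supports: A Polynomial Bound for 2m+1 Column Classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given $m$-vectors $P_1,\dots,P_n$ of length at most 1, the Phase I problem asks for

$$x\ge 0,\qquad \sum_j P_jx_j=0,\qquad \sum_j x_j=1. \tag{1}$$

For unit columns whose convex hull contains the ball of known radius $r$ about the origin, Dantzig solved (1) exactly in fewer than $4(m+1)^3/r^2$ iterations. We extend this theorem to problems in which only certain sets of columns may be used together, and make the dependence on $r$ logarithmic. We assume that subsets of allowed sets are allowed, and that the columns compatible with any allowed set of at most $2m$ columns still have the ball in their hull. A deterministic algorithm then finds an exact solution with allowed support in $O(m^4\log(2/r))$ iterations.

As a consequence, given $2m+1$ classes of rational columns, each with the origin in its hull, a solution using at most one column per class can be found in polynomial time. With $m+1$ such classes, two columns per class suffice. Any $N$ rational points in $R^d$ can be split in polynomial time into $\lceil N/(2d+2)\rceil$ parts whose hulls have a common point. The case of $m+1$ classes and one column per class is not settled here.

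---

Dantzig [1] obtained an exact solution of (1) by running von Neumann's algorithm toward $m+1$ targets surrounding the origin and mixing the results. The unrestricted problem has since been solved much faster. Epelman and Freund [2] proved that the von Neumann iterates converge linearly. The rescaling algorithm of Dadush, Végh and Zambelli [3] takes $O((m^3n+mn^2)\log(1/r))$ operations. Cutting plane methods [4, 5] also depend logarithmically on $1/r$, and a recent preprint [6] gives a strongly polynomial bound. We do not improve these running times. We strengthen the conclusion of Dantzig's theorem by controlling which columns appear in the exact solution.

Let a family of subsets of $\{1,\dots,n\}$, called *allowed*, contain the empty set and be closed under taking subsets. Call $j$ *compatible* with $S$ if $S\cup\{j\}$ is allowed. Our assumption, for a given $0<r\le1$, is:

**(A)** For every allowed $S$ with $|S|\le 2m$, the convex hull of the columns compatible with $S$ contains the ball of radius $r$ about the origin.

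To *price* a vector $y$ against $S$ is to find a compatible $j$ with $y^TP_j\le-r\|y\|$. By (A), the compatible column minimizing $y^TP_j$ will do. If every set is allowed, (A) is Dantzig's hypothesis. In general the solutions with allowed support do not form a convex set, so the results of separate runs can no longer be mixed.

**Restricted Support Theorem:** *Suppose $\|P_j\|\le1$ for all $j$ and (A) holds. After $m$ initial pricings, a deterministic algorithm finds an exact solution of (1) with allowed support in*

$$T<2^{14}\,m^4\ln(2/r) \tag{2}$$

*iterations. Each iteration prices once. The remaining work is $O(m^6\log(2/r))$ arithmetic operations in all.*

The main example divides the columns into classes and allows at most one column from each. Such a solution is called *colorful*.

**Column Class Theorem:** *Let the columns be divided into $2m+1$ classes.*

*(a) Suppose $\|P_j\|\le1$ and the hull of each class contains the ball of given radius $r>0$ about the origin. A colorful solution of (1) can be found by pricing each class $O(m^2\log(2m/r))$ times. The further arithmetic is polynomial in $m$ and $\log(2/r)$.*

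*(b) Suppose instead that the columns are arbitrary rational vectors and the hull of each class contains the origin. A colorful solution of (1) can be found deterministically in time polynomial in the bit length of the data.*

*(c) With $m+1$ classes, (a) and (b) hold for solutions using at most two columns from each class.*

When all classes are copies of one set, (a) gives Dantzig's conclusion with $O(m^2\log(2m/r))$ pricings.

Bárány [7] proved that a colorful solution exists as soon as $m+1$ classes each have the origin in their hull. Bárány and Onn [8] gave a colorful analogue of von Neumann's iteration. Its bound, like Dantzig's, grows as $r^{-2}$, and they asked for a polynomial algorithm. The problem lies in PPAD and PLS [9].

The results closest to ours are those of Mulzer and Stein [10], who relax the problem in the same two ways:

| Relaxation | Mulzer and Stein [10] | Here (rational data) |
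|---|---|---|
| More classes, one column from each | $\Theta(m^2\log m)$ classes, time $m^{O(\log m)}$ | $2m+1$ classes, polynomial time |
| $m+1$ classes, polynomial time | $\lceil\gamma m\rceil$ columns per class, fixed $\gamma>0$ | 2 columns per class |

We know of no earlier polynomial algorithm for a number of classes polynomial in $m$ alone. Volumetric cutting plane methods retain only $O(m)$ cuts [4, 11], which suggests another route using a larger multiple of $m$ classes. We have not seen that route carried out.

Geometrically, our algorithm keeps two groups of at most $m$ columns. The first group, the *anchors*, spans a parallelepiped in which small errors can be corrected exactly. The second group accumulates weight by steps of von Neumann's type. Once it has gathered enough, one of its columns replaces an anchor and the parallelepiped grows. The volume cannot grow for long before the current point passes through the origin.

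Several ingredients are borrowed. Aiming past the origin is Dantzig's device [1], and the estimate for one step is the perceptron argument [12]. Eliminating a column to free its class comes from [7, 8]. Alternating simple steps with gains in volume is the pattern of rescaling algorithms [3, 13]. Exchanges that enlarge a determinant are used to construct barycentric spanners [14]. The new point is that the anchor weights are kept out of the elimination, so that discarding columns costs no volume.

**Displacing the Target:** Choose $j_1,\dots,j_m$ in turn. Obtain $j_i$ by pricing, against $\{j_1,\dots,j_{i-1}\}$, a nonzero vector orthogonal to the columns already chosen. Each new column is at distance at least $r$ from the span of the earlier ones. The chosen set is therefore allowed, and its matrix $B$ has $|\det B|\ge r^m$. Define

$$b=\frac1m\sum_{i=1}^m P_{j_i},\qquad Q_j=P_j+rb .$$

Then $\|b\|\le1$ and $\|Q_j\|\le2$. Whenever pricing $y$ returns $j$,

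$$y^TQ_j\le-r\|y\|+r\,y^Tb\le0. \tag{3}$$

Start with $x_{j_i}=1/m$ and all other components zero. The algorithm moves $x$ along a sequence of line segments. At every point of this path the support of $x$ will be allowed, and

$$x\ge0,\qquad \sum_jQ_jx_j=(1+r)b. \tag{4}$$

Write $s=\sum_jx_j$, so that initially $s=1$. The *stopping rule* is to halt at the first point of the path where $s=1+1/r$. On each segment this is tested by solving one linear equation.

**Fact 1.** *At the stopping point, $x/s$ solves (1) and has allowed support. Before that point, $s<2/r$.*

**Proof:** By (4), $\sum_jP_jx_j=(1+r-rs)b$, which vanishes when $s=1+1/r$. Before then, $s<1+1/r\le2/r$ by continuity. ∎

**Anchors and Free Columns:** Let $U_j$ be the $j$-th unit $n$-vector and $\mathbf 1$ the $m$-vector of ones. The iterations are grouped into *cycles*. At the start of a cycle we have a decomposition

$$x=\sum_{i=1}^m w_iU_{j_i}+\mu,\qquad w>0,\quad\mu\ge0, \tag{5}$$

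with two properties:

- The matrix $E=[\,w_1Q_{j_1}\ \cdots\ w_mQ_{j_m}]$ of weighted *anchors* is nonsingular.
- The *free* columns, meaning the $Q_j$ with $\mu_j>0$, are linearly independent.

A column may be both an anchor and free. Progress is measured by the volume $V=|\det E|$.

Initially $w_i=1/m$ and $\mu=0$. Thus $E=m^{-1}B\,(I+\tfrac rm\mathbf 1\mathbf 1^T)$, and the initial volume is

$$V_0=(1+r)\,m^{-m}|\det B|\ge(r/m)^m. \tag{6}$$

During a cycle $E$ is held fixed. Define

$$g_j=\|E^{-1}Q_j\|_\infty,\qquad G=\sum_jg_j\mu_j .$$

Raising one component of $\mu$ may make the free columns dependent. We then perform an *elimination*. There is a vector $z\ne0$, supported on the free columns and unique up to scale, with $\sum_jQ_jz_j=0$. Choose its sign so that $\sum_jg_jz_j\ge0$, and move $\mu$ in the direction $z$.

If $z\ge0$, then $s$ increases without bound and the stopping rule ends the algorithm. Otherwise move until a component of $\mu$ first falls to zero. This removes a column from the only dependency, so the free columns are again independent.

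An elimination preserves (4), adds nothing to the support of $x$, leaves the anchor weights unchanged, and does not decrease $G$.

**The Steps of a Cycle:** Put

$$\varepsilon=\frac1{128m^2},\qquad M=512m^3.$$

Within the cycle the anchor weights are $w_i(1-e_i)$, where the $m$-vector $e$ starts at zero. Repeat Steps 1–3 until $\|e\|\ge2/5$ or $M$ iterations have been made.

*Step 1.* Price $y=E^{-T}(\mathbf 1+4e)$ against the support of $x$, obtaining $j$. If $Q_j=0$, increase $x_j$ until the stopping rule applies.

*Step 2.* Choose $\tau$ with $\varepsilon/2\le\tau g_j\le\varepsilon$ and put $u=\tau E^{-1}Q_j$. Simultaneously replace $\mu_j$ by $\mu_j+\tau$ and $e$ by $e+u$.

*Step 3.* If the free columns are dependent, perform an elimination.

Then close the cycle with two further steps.

*Step 4.* If $\|e\|<2/5$, choose a free column $j$ and a position $k$ with

$$|\mu_j(E^{-1}Q_j)_k|\ge2. \tag{7}$$

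Make $j$ the $k$-th anchor, with weight $\mu_j$, and set its free weight to zero. Transfer the weight of the former $k$-th anchor to the corresponding component of $\mu$, and eliminate if necessary.

*Step 5 (optional rounding).* For each anchor in turn, transfer at most the fraction $1/(100m)$ of its weight to $\mu$, and eliminate if necessary.

The resulting anchor weights are the $w_i$ of the next cycle. The transfers in Steps 4 and 5 do not themselves change $x$. In real arithmetic one may take $\tau=\varepsilon/g_j$ and omit Step 5. The latitude in these choices is needed only for rational data.

**Fact 2.** *Every step can be carried out. Along the whole path, (4) holds and the support of $x$ is allowed.*

**Proof:** At Step 1 the support consists of $m$ anchors and at most $m$ free columns, so (A) applies. The index returned is compatible with the support, and no other step introduces a new index.

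Step 2 changes $\sum_jQ_jx_j$ by $\tau Q_j-Eu=0$. Before the step $\|e\|<2/5$, and $\|u\|\le\sqrt m\,\varepsilon\le1/128$. Hence $\|e\|<1/2$ throughout, and the anchor weights stay positive.

It remains to show that (7) can be met when required. In that case all $M$ iterations have been made. The quantity $G$ starts nonnegative, gains at least $\varepsilon/2$ in each Step 2, and does not fall in Step 3. Therefore

$$G\ge M\varepsilon/2=2m.$$

There are at most $m$ free columns, so one of them has $g_j\mu_j\ge2$, which is (7). If this column is already the $i$-th anchor, then $E^{-1}Q_j$ has only its $i$-th component nonzero, and $k=i$. The anchors thus remain distinct. Their matrix remains nonsingular by the determinant formula in the next proof. ∎

**Fact 3.** *Every completed cycle increases $\ln V$ by more than $1/12$.*

**Proof:** Let $\phi(e)=\mathbf 1^Te+2\|e\|^2$. By (3), $(\mathbf 1+4e)^Tu=\tau\,y^TQ_j\le0$. Hence

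$$\phi(e+u)=\phi(e)+(\mathbf 1+4e)^Tu+2\|u\|^2\le\phi(e)+2m\varepsilon^2 .$$

Since $\phi(0)=0$, we have $\phi(e)\le2Mm\varepsilon^2=1/16$ throughout the cycle. The inequality $\ln(1-t)\ge-t-t^2$, valid for $|t|\le1/2$, now gives

$$\sum_i\ln(1-e_i)\ \ge\ \|e\|^2-\phi(e)\ \ge\ \|e\|^2-\tfrac1{16}. \tag{8}$$

Suppose the iterations end with $\|e\|\ge2/5$. Before rounding, the volume has been multiplied by $\prod_i(1-e_i)$. By (8), its logarithm has gained at least $0.16-0.0625=0.0975$.

Otherwise Step 4 makes an exchange. Before rounding, the volume has then been multiplied by

$$|\mu_j(E^{-1}Q_j)_k|\prod_{i\ne k}(1-e_i).$$

By (7), (8) and $1-e_k<7/5$, the logarithm of this factor is at least $\ln(10/7)-1/16>0.29$.

Step 5 multiplies the volume by at least $(1-1/(100m))^m\ge0.99$. In either case the net gain is at least $0.0975+\ln0.99>1/12$. ∎

**Proof of the Restricted Support Theorem:** At the start of any cycle, $\sum_iw_i\le s<2/r$ by Fact 1. Hadamard's inequality and the inequality of the means give

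$$V\le\prod_i2w_i\le\Big(\frac4{rm}\Big)^m .$$

Together with (6), this yields $\ln(V/V_0)\le2m\ln(2/r)$. By Fact 3, at most $24m\ln(2/r)$ cycles can be completed. The stopping rule therefore applies within

$$512m^3\big(24m\ln(2/r)+1\big)<2^{14}m^4\ln(2/r)$$

iterations. By Facts 1 and 2, the output solves (1) and has allowed support.

To count operations, maintain the inverse of a basis of $R^m$ that includes the free columns. Testing a new column for dependence, finding $z$, and updating this inverse by one pivot take $O(m^2)$ operations. So does the rest of an iteration, apart from pricing. Inverting $E$, computing $g_j$ for the free columns, and closing the cycle take $O(m^3)$ operations per cycle. The initial choice of columns takes $O(m^4)$. ∎

**Screening a Class:** For part (a) of the Column Class Theorem we first replace each class by a small subset. This is a routine use of Vaidya's theorem [4], in the following form. Let a convex set $K$ in a $p$-dimensional cube of side 4 be given by a separation oracle, and let $0<\rho<1$. A deterministic algorithm either finds a point of $K$ or correctly reports that $K$ contains no ball of radius $\rho$. It makes $O(p\log(2p/\rho))$ oracle calls, and its arithmetic is polynomial in $p$ and $\log(2/\rho)$.

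**Fact 4.** *Suppose a class has columns of length at most 1 and its hull contains the ball of radius $r$ about the origin. With $O(m^2\log(2m/r))$ pricings one can arrange that the hull of the columns returned contains the concentric ball of radius $r/(4m)$.*

**Proof:** For $m=1$, price $y=1$ and $y=-1$. Otherwise run Vaidya's algorithm with $\rho=r/4$ on each of the $2m$ cubes

$$\{y:\ y_i=\sigma,\ \|y\|_\infty\le2\},\qquad 1\le i\le m,\quad\sigma=\pm1.$$

Answer a query outside the cube with a facet. For a query $y$ in the cube, pricing gives a column with $y^TP_j\le-r$. Answer with the violated inequality $y^TP_j\ge-r/2$.

No query is accepted. All answers are valid for the set $K$ of points in the cube that satisfy the inequalities returned. Hence $K$ contains no $(m-1)$-dimensional ball of radius $r/4$.

Suppose some $y$ with $\|y\|_\infty=1$ had $y^TP_j\ge-r/4$ for every column returned. Then $y$ would be the center of such a ball in one of the sets $K$. Thus for every $y\ne0$ some returned column satisfies

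$$y^TP_j<-\tfrac r4\|y\|_\infty\le-\tfrac r{4m}\|y\|.$$

The conclusion follows by separation. ∎

**Rational Data:** Two more facts are needed for part (b).

**Fact 5.** *If the $P_j$ and $r$ are rational, the algorithm can be run so that every number has length polynomial in the length of these data.*

**Proof:** In Step 2 take $\tau$ to be a power of 2. In Step 5 round each anchor weight down to $\lceil\log_2(100m)\rceil+1$ significant binary digits.

At the start of any cycle, $w_i\le2/r$ and $\prod_i2w_i\ge V\ge(r/m)^m$. So $|\log w_i|=O(m\log(2m/r))$. The lengths of $w$, $E$, $E^{-1}$, $g_j$ and $\tau$ are therefore bounded by one polynomial for all cycles.

Within a cycle let $v$ be the sum of the vectors $\tau Q_j$ used so far. The $Q_j$ have a common denominator of polynomial length, the $\tau$ are powers of 2, and there are at most $M$ terms. Hence $v$ and $e=E^{-1}v$ have polynomial length. After each Step 3, the vector $\mu$ is the unique solution, on its independent columns, of

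$$\sum_jQ_j\mu_j=(1+r)b-E\mathbf 1+v .$$

It has polynomial length by Cramer's rule, as does a suitably scaled dependency vector $z$.

In Steps 4 and 5 the right side changes by at most $m+2$ further terms of polynomial length, and the same argument applies after each transfer. At the next cycle the right side is again $(1+r)b-E\mathbf 1$, with the new $E$. Lengths therefore do not accumulate from cycle to cycle. The initial columns and the stopping point are found by solving linear systems of polynomial length. ∎

**Fact 6.** *Let $L\ge1$. If the convex hull of a set of integer $m$-vectors of length at most $L$ misses the origin, its distance from the origin is at least $(2L)^{1-m}$.*

**Proof:** The nearest point lies in the relative interior of a simplex with vertices $p_0,\dots,p_k$ from the set. It is also the nearest point of their affine hull. That affine hull misses the origin, so the $p_i$ are linearly independent and $k\le m-1$.

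The squared distance is the Gram determinant of $p_0,\dots,p_k$ divided by that of $p_1-p_0,\dots,p_k-p_0$. The first is a positive integer. The second is at most $(2L)^{2k}$. ∎

**Proof of the Column Class Theorem:** Allow the sets having at most one index in each class. A set of at most $2m$ indices leaves some class unused, and all columns of that class are compatible with it. Thus (A) holds whenever each class has the ball in its hull, and pricing may be confined to one unused class.

For (a), screen each class by Fact 4. Then apply the Restricted Support Theorem to the columns returned, with radius $r/(4m)$.

For (b), multiply all columns by a common denominator and let the integer $L\ge1$ bound their lengths. Put $\eta=(2L)^{-m}$. Within each class, replace every column $p$ by the $2m$ columns

$$(p+\eta h)/(L+1),$$

where $h$ runs through the coordinate unit vectors and their negatives. The new columns have length at most 1. The hull of each new class contains every $\eta h/(L+1)$, and hence the ball of radius

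$$r=\frac{\eta}{m(L+1)}$$

about the origin. Since $\log(2/r)=O(m\log(2L))$, the Restricted Support Theorem and Fact 5 give a colorful solution for the new columns in polynomial time.

The same weights, applied to the underlying integer columns, give a point within distance $\eta$ of the origin. By Fact 6 the hull of these columns contains the origin. They come from distinct classes. Exact weights for them are found by a polynomial linear programming algorithm [15].

For (c), list each of the $m+1$ classes twice and use $2m+1$ of the copies. ∎

**Partitions with a Common Point:** Tverberg [16] proved that any $N$ points of $R^d$ can be split into $\lceil N/(d+1)\rceil$ parts whose hulls meet. The earlier algorithms known to us that are polynomial in both $N$ and $d$ guarantee at most on the order of $N/d^2$ parts; see [17]. Cherapanamjeri [18] gave a randomized polynomial algorithm for the weaker task of finding a point of halfspace depth $\Omega(N/d)$. Sarkaria's reduction [19], in the form given in [8], turns part (b) into an algorithm that comes within a factor of two of Tverberg's bound.

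**Partition Theorem:** *Given $N$ rational points in $R^d$, let $k=\lceil N/(2d+2)\rceil$. In deterministic time polynomial in the bit length of the data, one can find a partition into $k$ parts and a point common to their convex hulls. Every closed halfspace containing this point contains at least $k$ of the given points.*

**Proof:** The case $k=1$ is immediate. Otherwise put $m=(k-1)(d+1)$, so that $N\ge2m+1$. Let $v_1,\dots,v_{k-1}$ be the unit vectors of $R^{k-1}$, and let $v_k=-(v_1+\dots+v_{k-1})$. To each of the first $2m+1$ points $a_i$ associate the class

$$\{\,v_l\otimes(a_i,1):\ l=1,\dots,k\,\}\subset R^m .$$

Its members sum to zero, so part (b) supplies a colorful solution.

Put $a_i$ in part $l$ if the solution uses $v_l\otimes(a_i,1)$, and let $x_i$ be the weight of that column. Assign unused points arbitrarily, with weight zero. Let $q_l$ be the sum of $x_i(a_i,1)$ over part $l$. The equation $\sum_lv_l\otimes q_l=0$ says that $q_1=\dots=q_k$. The last coordinates of these vectors sum to 1, so each equals $1/k$.

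Hence $kq_l=(a,1)$ for a single point $a$, which lies in the hull of every part. A closed halfspace containing $a$ must contain a point of each part. ∎

**One final remark:** The algorithm falls short of Bárány's existence theorem by $m$ classes. The free columns and the entering column need only $m+1$, as in his proof. The additional $m$ classes hold the anchors, and it is the anchors that replace $r^{-2}$ by $\log(1/r)$. We do not know whether one set of $m$ columns can serve both purposes in a polynomial number of steps.
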